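# Wildcard Permissions Are Challenges: The Cost of a Complete Back-End for ViperCore with Nonlinear Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoreIVL semantics of Dardinier et al. uses angelic non-determinism to abstract over the algorithms of separation logic verifiers. Back-ends are proved sound against it. We ask what it costs for a back-end to be *complete*, in loop-free ViperCore with nonlinear arithmetic. There the only angelic choice is how much permission a wildcard gives away.

We show that this choice lets the angel challenge the demon, as the verifier of an interactive proof challenges a prover. Consider programs of size n with k wildcard exhales. Over the reals, validity is PSPACE-hard when k is unbounded. Nevertheless, a sound and complete quantifier-free verification condition can be computed in time n^{O(k+1)}. An exponent o(k) would give subexponential reductions from propositional unsatisfiability to the existential theory of the reals. Over the integers, validity is Π⁰_{2k+1}-complete. With both integers and reals, one wildcard exhale makes it Π¹₁-complete.

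## 1 Introduction

Separation logic verifiers must often give up some permission without being told how much. In Viper this is written `exhale acc(c.f, _)`, where `_` is a *wildcard*. Dardinier et al. [1] make the amount an angelic choice: a program is valid if suitable choices avoid failure. This lets them justify two back-ends against one semantics. Their symbolic execution halves the permission of a heap chunk, and their model of Viper's verification condition generator picks the amount demonically.

Both methods reject the valid program

`inhale acc(c.f, 1); exhale acc(c.f, _); exhale acc(c.f, 3/4)`.

This looks like a minor defect, since the best move is evidently to give away very little. We ask how much it costs to repair it in general. Call a back-end *sound and complete* if it maps each program to a formula, the *verification condition* (VC), that is valid exactly when the program is.

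***Challenge 1: There is no smallest amount.*** Whatever the angel gives away, later demonic choices may depend on it. A complete VC must account for this dependence.

***Challenge 2: Separating the angel from the arithmetic.*** Nonlinear arithmetic is hard already. We therefore compare programs with wildcard exhales to programs without them over the *same* arithmetic. The latter have quantifier-free VCs of polynomial size.

***Prior work.*** The work on CoreIVL proves soundness of back-ends and front-ends [1, 2]. Its completeness theorem relates two semantics and does not concern back-ends. Earlier work gives sound constraints on "sufficiently small" permissions [3, 4]. We know of no earlier analysis of the complexity that angelic wildcards add.

***This work.*** We obtain the following classification of validity. Here k counts the exhale statements that contain a wildcard, and ∀ℝ is the class of problems reducible to the universal theory of the reals. Every entry except the top right one is a completeness result.

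| Numeric variables and fields | k = 0 | fixed k ≥ 1 | unbounded k |
|---|---|---|---|
| reals | ∀ℝ | ∀ℝ | PSPACE-hard, in EXPSPACE |
| integers | Π⁰₁ | Π⁰_{2k+1} | true arithmetic |
| both | Π⁰₁ | Π¹₁ | Π¹₁ |

All lower bounds use multiplication. They hold for straight-line programs that never read or write the heap. We do not claim that these programs arise from the front-end of [1].

***Contributions and outline.***

- We identify wildcard exhales with a quantifier, by polynomial-time translations in both directions (§2, §3).
- We construct a sound and complete back-end over the reals that emits one quantifier-free VC in time n^{O(k+1)} (§4).
- We prove the lower bounds in the table and a conditional lower bound on this exponent. We also exhibit a valid program whose wildcard no computable rule resolves (§5).

We discuss related work in §6 and conclude in §7. Our proofs are not mechanized.

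## 2 Key Ideas

### 2.1 A Wildcard Is a Challenge

A ViperCore program cannot inspect the amount chosen for a wildcard. It can still feel that amount, because no location holds more than full permission. Consider the following statement, started with no permission to `c.f`.

```
challenge(c.f, t) ≜   inhale acc(c.f, 1);
                      exhale acc(c.f, _);
                      havoc t;
                      inhale t ≥ 1;
                      inhale acc(c.f, 1/t)
```

If the angel gives away ε, the last inhale has a successor state exactly when 1 − ε + 1/t ≤ 1. So the angel names a threshold 1/ε, and the demon must choose t at least that large. The middle of this code is the exhale-havoc-inhale encoding of a call that borrows some permission and reports how much it returns.

We capture the effect by the quantifier "for unboundedly large t":

  **U**t. ψ ≜ ∀u. ∃t > u. ψ.

A *sentence with k challenges* has the form

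  ∃x₀ **U**t₁ ∃x₁ … **U**t_k ∃x_k. φ.

Each x_j is a tuple of variables, and φ is a Boolean combination of comparisons between terms built from variables, rational constants, +, − and ·. The sentence is *real* or *integer* if all its variables are. *Mixed* sentences may use both types. Programs come in three corresponding dialects, defined in §3.1.

**Theorem 1 (Wildcards are challenges).** *In each dialect there are polynomial-time translations, in both directions, between programs with k wildcard exhales and sentences with k challenges. The program is invalid iff the sentence is true.*

### 2.2 Challenges Enforce Honesty

Consider the program

```
havoc a0; havoc a1; havoc a2;
challenge(c.f, t);
exhale a0 + a1·t + a2·t·t ≠ (1+t)·(1+t)
```

The demon commits to a polynomial before the angel moves. If it is not (1+t)², the angel chooses a threshold beyond all roots of the difference and wins. So the demon can cause a failure only by supplying the correct polynomial.

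This is the job that randomness does in the sum-check protocol [5]. An angel that can only ask for larger numbers can thus run the proof of IP = PSPACE, without any probability of error.

### 2.3 Several Challenges at Once Restore Commitment

To obtain a quantifier-free VC, we would like to replace each challenge by a huge constant. This is not exact, because earlier choices could then depend on the constant. For example, ∃x **U**t. x > 0 ∧ xt ≤ 1 is false, yet its body is satisfiable for every fixed t.

Our remedy is to make a tuple x of r reals answer r + 1 challenges of vastly different magnitudes, each with a bounded witness. A tuple of r numbers can encode at most r orders of magnitude. It therefore answers one of the challenges without having anticipated it.

## 3 Semantics

### 3.1 Programs and Dialects

We use the statements and assertions covered by the symbolic execution in [1, App. A]:

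  A ::= e | acc(e.f, e) | acc(e.f, _) | A ∗ A | e ⇒ A | e ? A : A

  C ::= skip | x := e | e.f := e | havoc x | inhale A | exhale A | C; C | if e then C else C

The types are Bool, Int, Perm (the reals), and Ref (an infinite set with equality). Expressions are built from literals, variables, field reads, conditionals, Boolean connectives, comparisons, +, −, · and real division. Numeric literals are rational, and integers may be used as reals. An expression is undefined if it divides by zero or reads a location that has no value.

The *real dialect* does not use Int. In the *integer dialect*, no variable or field has type Perm, although amounts such as 1/t are allowed. The *mixed dialect* is the whole language. A *wildcard exhale* is an exhale statement containing at least one wildcard.

A state ω = (s, h, π) consists of a store, a partial heap, and a mask π with values in [0,1] and supp π ⊆ dom h. It is *stable* if supp π = dom h. *Stabilizing* it restricts h to supp π. All states are well-typed.

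We give assertions their usual meaning. Evaluating A in (s, h) follows the guards of A. The evaluation *succeeds* if all expressions it meets are defined, all pure conjuncts it meets are true, and all explicit amounts it meets are non-negative. A *footprint* δ then adds up the amounts at each location, with an arbitrary positive amount for each wildcard. The assertion denotes the states (s, h, δ) obtained in this way. Success is preserved when h is extended.

For stable ω = (s, h, π), the rules of [1, §3.2] unfold as follows.

- **Inhale.** An *option* is a pair (h′, δ) such that h′ ⊇ h, the assertion succeeds in (s, h′) with footprint δ, and (s, h′, π + δ) is a state. The *result* of the option is the stabilization of that state. If the evaluation for some option reads outside supp(π + δ), the framing premise fails and the statement is stuck. Otherwise it steps to the set of all results.
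- **Exhale.** If the assertion succeeds in (s, h), the statement may step to the stabilization of (s, h, π − δ), for any footprint δ ≤ π. This is the only angelic choice.
- **Other statements.** Havoc steps to the set of all updates of its variable. Assignments and conditionals need their expressions to be defined. Field assignments also need full permission.

Let wp(C, Q) be the set of stable states from which C can step to a subset of Q. The rule for sequential composition gives wp(C₁; C₂, Q) = wp(C₁, wp(C₂, Q)). As in [1], C is *correct* for ω if it can step from ω to some set, and *valid* if it is correct for all stable states.

### 3.2 Monotonicity

For stable states, write (s, h, π) ⪯ (s, h′, π′) if h ⊆ h′ and π ≤ π′.

**Lemma 2 (Monotonicity).** *If Q is upward closed, so is wp(C, Q). In particular, C is valid iff it is correct for all states with an empty heap.*

*Proof.* We use induction on C. Let ω ⪯ ω′ and ω ∈ wp(C, Q).

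Every inhale option for ω′ is an option for ω. Hence it reads only permitted locations, and its result from ω′ lies above its result from ω. For exhale, the footprint chosen in ω is also available in ω′ and leaves a larger state.

An expression defined in ω has the same value in ω′, and full permission in ω remains full in ω′. This covers assignments and conditionals. Havoc, skip and sequencing are immediate. ∎

### 3.3 Proof of Theorem 1

***From sentences to programs.*** Using k distinct fields, translate the sentence into

```
havoc x₀; challenge(c.f₁, t₁); havoc x₁; …;
challenge(c.f_k, t_k); havoc x_k; exhale ¬φ
```

By Lemma 2 we may start from an empty heap. Only the last statement can get stuck.

At challenge j there is no permission to `c.f_j`. By §2.1, the program is incorrect from that point iff for every ε ∈ (0,1] some t_j ≥ 1/ε makes the remainder incorrect. Heap values are never read. Backward induction on j now shows that the program is invalid iff the sentence is true.

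***From programs to sentences.*** First store every branch condition in a fresh Boolean variable. This turns the program into a sequence C₁; …; C_m of atomic statements, each guarded by a variable. The size grows linearly and k is unchanged.

Start from an empty heap. Each `acc` conjunct is executed at most once, so at most n locations ever hold permission. A reachable state thus has a *code* σ of polynomially many numbers. The code lists the store and, for each field, n rows of the form (reference, amount, value). References are only compared for equality, so they can be coded by numbers.

Suppose C_i is not a wildcard exhale. Then it involves no angelic choice, and two existential formulas describe it. Fail_i(σ) says that it is stuck, and Step_i(σ, σ′) says that σ′ codes a successor. These formulas quantify over

- the value and definedness of each subexpression,
- the havocked value, if any, and
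- for inhale, the wildcard amounts and the at most n relevant new heap values, which must agree on aliases.

The conditions of §3.1 are then polynomially many arithmetic comparisons. Let Bad_i(σ) say that C_i; …; C_m is incorrect for σ. We have

  Bad_i(σ) ⇔ Fail_i(σ) ∨ ∃σ′. Step_i(σ, σ′) ∧ Bad_{i+1}(σ′).

Now suppose C_i is a wildcard exhale whose guard is true. It is stuck iff one of the following holds, and we take this as Fail_i:

- the evaluation does not succeed;
- the explicit amounts exceed π at some location;
- they exhaust π at a location that has a wildcard.

Otherwise, let σ[t] be the result of choosing 1/t for every wildcard. It is defined for all large t and increases with t. Every possible result lies below some σ[t]. By Lemma 2, the angel can succeed iff the remainder is correct for σ[t] for all large t.

Let Step_i(σ, t, σ′) say that σ′ codes σ[t], or that σ′ = σ if the guard is false. Then

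  Bad_i(σ) ⇔ Fail_i(σ) ∨ **U**t ∃σ′. Step_i(σ, t, σ′) ∧ Bad_{i+1}(σ′).

Unfold these equivalences from Bad_{m+1} = false and quantify existentially over the initial store. Both ∃ and **U** commute with conjunction and disjunction with a formula that does not mention the bound variable. We therefore obtain a sentence of polynomial size with k challenges.

In the integer dialect, let t range over the integers and code rationals as pairs of integers. It remains to see that the demon needs only rational wildcard amounts. Lowering a wildcard amount in an inhale option gives another option, with the same reads, the same support and a smaller result. By Lemma 2, this preserves incorrectness. ∎

## 4 Back-End Completeness over the Reals

**Theorem 3 (A complete back-end).** *Given a program of the real dialect of size n with k wildcard exhales, one can compute in time n^{O(k+1)} a quantifier-free formula of real arithmetic that is valid iff the program is valid.*

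We move all challenges to the front of the sentence and then replace them by constants. For a tuple t = (t₁, …, t_m), we write **U**t for **U**t₁ … **U**t_m.

### 4.1 Scales

Let F ⊆ L be real closed fields. A tuple t ∈ L^m is a *scale over F* if t₁ exceeds every element of F and each t_{j+1} exceeds every power of t_j.

Order the monomials of F[T₁, …, T_m] lexicographically, with T_m most significant. The *leading sign* of a nonzero polynomial is the sign of the coefficient of its largest monomial.

**Lemma 4 (Scales).** *Let t be a scale over F. Its entries are algebraically independent over F. For every first-order formula ψ with parameters in F, the sentence* **U***t. ψ(t) holds in F iff ψ(t) holds in L.*

*Proof.* At a scale, the ratio of any smaller monomial to the largest one is at most 1/t₁. So every nonzero polynomial takes its leading sign at t. This gives independence.

By quantifier elimination, assume that ψ is quantifier-free. In F, its finitely many polynomials take their leading signs for all sufficiently large t₁, then all sufficiently large t₂, and so on. This follows by induction on m, passing to the leading coefficients in T_m. Both statements therefore say that ψ is true under the leading signs. ∎

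### 4.2 Moving Challenges to the Front

A *system* is a conjunction of polynomial equations and weak inequalities.

**Lemma 5 (Exchange).** *Let S(x, t, y) be a system with real coefficients, where x has r entries and t is non-empty. Over ℝ, the sentence* ∃x **U**t ∃y. S(x, t, y) *is equivalent to*

  **U**t⁰ **U**b₀ … **U**tʳ **U**b_r ∃x ∃y⁰ … ∃yʳ. ⋀_{i=0}^{r} ( S(x, tⁱ, yⁱ) ∧ |x|² + |yⁱ|² ≤ b_i ).  (∗)

*Here each tⁱ is a copy of the tuple t, and each yⁱ is a copy of y.*

*Proof.* Fix a real closed field L ⊇ ℝ in which (t⁰, b₀, …, tʳ, b_r) is a scale over ℝ. By Lemma 4, (∗) holds iff its conjunction has a solution x, y⁰, …, yʳ in L.

(⇒) Take a witness x ∈ ℝʳ. Each tⁱ is a scale over ℝ. By Lemma 4, S(x, tⁱ, yⁱ) has a solution yⁱ in the real closure of ℝ(tⁱ). Every element of that field is bounded by a power of the last entry of tⁱ, and is thus smaller than b_i. So the bound in (∗) holds too.

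(⇐) Take a solution in L. Let O₀ consist of the elements whose absolute value is bounded by a real number. Let O_{i+1} consist of those whose absolute value is bounded by a power of b_i. These form a chain of convex subrings O₀ ⊂ … ⊂ O_{r+1}.

Put E = ℝ(x). We claim that for some i ≤ r,

  E ∩ O_{i+1} ⊆ O_i.  (†)

Otherwise, choose a positive e_i ∈ (E ∩ O_{i+1}) ∖ O_i for each i. By convexity, e_i exceeds every element of O_i. Hence (e₀, …, e_r) is a scale over ℝ, and its r + 1 entries are algebraically independent. This is impossible, since E has transcendence degree at most r.

Fix such an i. We use a standard fact [6]: a convex subring of a real closed field is a valuation ring, its residue field is real closed, and the residue map preserves ≤. Let ρ : O_{i+1} → K be the residue map. It is injective on ℝ, so we regard ℝ as a subfield of K.

The entries of tⁱ lie in O_{i+1}. By the bound in (∗), so do those of x and yⁱ. Since S is a system, S(ρx, ρtⁱ, ρyⁱ) holds in K.

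Let F be the real closure of ℝ(ρx) in K. We show that ρtⁱ is a scale over F. An element of ℝ(ρx) has the form p(ρx)/q(ρx) with q(ρx) ≠ 0. Then q(x) is a unit of O_{i+1}, so the element is ρz for

  z = p(x)/q(x) ∈ E ∩ O_{i+1}.

By (†), z ∈ O_i, so tⁱ₁ ≥ z + 1, and therefore ρtⁱ₁ > ρz. Thus ρtⁱ₁ exceeds all of ℝ(ρx), and hence all of its real closure F. The inequalities tⁱ_{j+1} ≥ (tⁱ_j)^N + 1 also survive ρ for every N. So ρtⁱ is a scale over F.

By Lemma 4, **U**t ∃y. S(ρx, t, y) holds in F. Hence ∃x **U**t ∃y. S holds in F. Its parameters are real, so it holds in ℝ by Tarski's transfer principle. ∎

The bounds b_i cannot be dropped. The system x ≥ 0 ∧ xy = 1 ∧ xt ≤ 1 would then be a counterexample.

### 4.3 Proof of Theorem 3

Theorem 1 gives a real sentence with k challenges that expresses invalidity. By adding variables to its last block, we may assume that its body is one equation of degree at most four with integer coefficients [7, Lemma 1.6]. Let N = n^{O(1)} be the size of the result.

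Apply Lemma 5 to the blocks x_{k−1}, …, x₀ in turn. The lemma allows arbitrary real coefficients, so it holds for all values of the outer variables. Each application acts on an original block, with r ≤ N, and multiplies the number of symbols by O(N). We arrive at an equivalent sentence

  **U**t₁ … **U**t_m ∃y. S(t, y)

of size s = n^{O(k+1)} and degree at most four.

It remains to eliminate the leading challenges, for which we follow Bürgisser and Cucker [8]. We use the following bound [9, Theorem 14.16]. Take a formula with one block of ℓ quantified variables, m free variables, degree d ≥ 2 and integer coefficients of τ bits. It has a quantifier-free equivalent with degrees d^{O(ℓ)} and integer coefficients of τ·d^{O(ℓm)} bits.

Consequently, for an absolute constant c, we can put p = cs² and M = 2^p with the following effect. The formula ∃y. S has a quantifier-free equivalent in which every polynomial has degree below M and coefficients whose absolute values sum to less than 2^M. We never compute this equivalent.

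Put θ₁ = 2^M and θ_{j+1} = θ_j^M. The substitution T_j ↦ Z^{M^{j−1}} sends the monomials of such a polynomial to distinct powers of Z and preserves their order. At Z = 2^M, the highest power dominates. So every nonzero polynomial in the equivalent formula takes its leading sign at θ. By the proof of Lemma 4, our sentence is equivalent to ∃y. S(θ, y).

Finally, θ is defined by mp equations of the form w′ = w², starting from 2. The VC is the negation of the conjunction of these equations and S. ∎

***Summary.*** For fixed k, validity in the real dialect is in ∀ℝ. It is ∀ℝ-hard already for k = 0, by Theorem 1. For unbounded k it is in EXPSPACE, since ∀ℝ ⊆ PSPACE [10].

## 5 Limits of Back-End Completeness

### 5.1 The Real Dialect

We isolate the argument shared by the protocols of Lund et al., Shamir and Shen [5, 11]. Fix B ≥ 2. An *operator* on polynomials in z₁, …, z_m is specified by an index i and a polynomial term G. It maps a polynomial P to

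  G(z_i, P[z_i := 0], …, P[z_i := B−1]).

**Lemma 6 (Sum-check with challenges).** *Let P_k be given by a term, and let P_{j−1} be obtained from P_j by a given operator, for j = k, …, 1. Suppose every P_j has degree at most d in each variable. For a rational v, one can compute a real sentence with k challenges that is true iff P₀(0, …, 0) = v. The time is polynomial in d, B and the size of the input.*

*Proof.* Let Ψ_k(a, v) be v = P_k(a). If the j-th operator is (i, G), define

  Ψ_{j−1}(a, v) ≜ ∃q. v = G(a_i, q(0), …, q(B−1)) ∧ **U**t. Ψ_j(a[i := t], q(t)).

Here q is a univariate polynomial of degree at most d, represented by its coefficients.

We show by downward induction that Ψ_j(a, v) is equivalent to v = P_j(a). Assume this for j. The last conjunct then says that q(t) = P_j(a[i := t]) for unboundedly large t. That holds iff the two polynomials in t are equal. By the degree assumption, there is exactly one such q. For this q, the first conjunct says v = P_{j−1}(a).

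The prenex form of Ψ₀(0, v) is the required sentence. Each Ψ_j occurs only once, so its size is polynomial. ∎

For a 3-CNF formula χ with κ clauses, define

  P_χ = ∏_{clauses} (1 − ∏_{literals ℓ} (1 − ℓ)),

where ¬z is read as 1 − z. This polynomial agrees with χ on Boolean inputs and has degree at most 3κ.

**Theorem 7 (PSPACE-hardness).** *Validity in the real dialect is PSPACE-hard when the number of wildcard exhales is unbounded.*

*Proof.* Take a quantified Boolean formula Q₁z₁ … Q_m z_m. χ with χ in 3-CNF. Let B = 2 and use the following operators on the variable z_i:

- for ∀, G(z, u₀, u₁) = u₀u₁;
- for ∃, G(z, u₀, u₁) = 1 − (1 − u₀)(1 − u₁);
- for linearization L_i, G(z, u₀, u₁) = (1 − z)u₀ + zu₁.

Apply the sequence

  Q₁ L₁ Q₂ L₁ L₂ … Q_m L₁ … L_m

to P_χ, from right to left. Linearization preserves values at Boolean points. So the result is the constant 1 if the formula is true, and 0 otherwise.

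The operator L_i makes the degree in z_i at most one and raises no other degree. Each quantifier operator acts on a multilinear polynomial. Hence d = max(2, 3κ) suffices.

Lemma 6 with v = 0, followed by Theorem 1, yields a program that is valid iff the quantified formula is true. ∎

Suppose that a sound and complete back-end for the real dialect ran in polynomial time and emitted real sentences with a bounded number of quantifier blocks. Then PSPACE would lie in a fixed level of the real polynomial hierarchy. A recent preprint places each such level in a fixed level of the counting hierarchy [12, Theorem 3]. Granting that result, the counting hierarchy would collapse. None of our theorems depends on it.

**Theorem 8 (The exponent).** *Suppose a sound and complete back-end for the real dialect emits quantifier-free real VCs in time f(k)·n^{g(k)}, where g(k) = o(k). Then for every γ > 0, unsatisfiability of 3-CNF formulas with m variables reduces to the existential theory of the reals in time O(2^{γm}).*

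*Proof.* Fix k, and let m ≥ k. We may assume that χ has O(m³) clauses. Pad its variables to k blocks of b = ⌈m/k⌉ bits, and put B = 2^b.

For each bit position ℓ, interpolate a polynomial β_ℓ of degree below B that maps each u ∈ {0, …, B−1} to its ℓ-th bit. Its coefficients have size polynomial in B. Substitute β_ℓ(z_j) for bit ℓ of block j in P_χ. The result has k variables and degree at most 3κB.

The k operators with G = u₀ + … + u_{B−1} turn this polynomial into the number of satisfying assignments. Apply Lemma 6 with v = 0, and then Theorem 1. For an absolute constant c, we obtain in time (m·2^{m/k})^c a program with k wildcard exhales that is invalid iff χ is unsatisfiable.

So χ is unsatisfiable iff the negated VC has a real solution. Choose k with c·max(1, g(k))/k < γ. ∎

Thus the exponent in Theorem 3 is optimal up to a constant factor, unless unsatisfiability has subexponential real certificates. That assumption is a real-number strengthening of the nondeterministic exponential time hypothesis [13].

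### 5.2 The Integer Dialect

We use the MRDP theorem [14]: every recursively enumerable relation is, effectively, the projection of the integer zero set of a polynomial.

**Theorem 9 (Two levels per wildcard).** *In the integer dialect, validity of programs with at most k wildcard exhales is Π⁰_{2k+1}-complete. For unbounded k, it is many-one equivalent to true first-order arithmetic.*

*Proof.* Expanding each **U** shows that an integer sentence with k challenges is Σ⁰_{2k+1}.

Conversely, we show by induction that every Σ⁰_{2k+1} formula is effectively equivalent to a formula with k challenges. For k = 0 this is MRDP. For k > 0, write the formula as ∃x ∀u. η, where η is Σ⁰_{2k−1} and the quantifiers range over ℕ. It is equivalent to

  ∃x **U**t. ∀u ≤ t. η.

The class Σ⁰_{2k−1} is effectively closed under bounded universal quantification. So the induction hypothesis applies to ∀u ≤ t. η.

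Both translations are uniform in k, and Theorem 1 gives the claims. ∎

A complete computable translation into first-order arithmetic therefore needs 2k + 1 quantifier blocks, and that many suffice.

A perfect solver for wildcard-free programs does not remove the obstacle. An algorithm that uses such a solver as an oracle accepts a Σ⁰₂ set, even if it may diverge on invalid inputs. So it cannot accept exactly the valid programs with one wildcard exhale.

A single program already shows that the angel can do more than any rule that computes amounts.

**Proposition 10 (An uncomputable angel).** *Some valid program of the integer dialect has one wildcard exhale and the following property. No computable function from the store to rational amounts resolves its wildcard successfully.*

*Proof.* By MRDP, choose a polynomial D such that ∃w. D(e, t, w) = 0 holds iff machine e halts after exactly t ≥ 1 steps. Consider

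```
havoc e; challenge(c.f, t); havoc w; exhale D(e, t, w) ≠ 0
```

For each e there is at most one such t. The program is therefore valid by the proof of Theorem 1. If machine e halts after T steps, every successful amount satisfies ε < 1/T. Computing successful amounts would thus bound all halting times and decide the halting problem. ∎

### 5.3 The Mixed Dialect

**Theorem 11 (One wildcard leaves arithmetic).** *In the mixed dialect, validity is Π⁰₁-complete without wildcard exhales. It is Π¹₁-complete with one wildcard exhale, and remains so with any larger or unbounded number.*

*Proof.* For k = 0, invalidity is recursively enumerable: enumerate the values of the integer variables, and decide the remaining real sentence. Hardness follows from Theorem 9.

For the general upper bound, the threshold u in each **U** can be taken to be an integer. Then all universal quantifiers range over integers. Comparisons of real polynomials are arithmetical in Cauchy sequences for their arguments. Since Σ¹₁ is uniformly closed under number quantifiers and existential function quantifiers, invalidity is Σ¹₁.

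For hardness, recall that the existence of an infinite path in a primitive recursive tree T ⊆ ℕ* is Σ¹₁-complete [15]. Assign an open rational interval I_σ to every σ ∈ ℕ*. The root receives (0,1). If I_σ = (a, a + ℓ), put

  I_{σj} = (a + ℓ·2^{−j−2}, a + ℓ·2^{−j−1}).

Sibling intervals are disjoint, and the closure of each child lies inside its parent. We claim that T has an infinite path iff

  ∃x ∈ ℝ. **U**t ∈ ℤ. some σ ∈ T of length t has x ∈ I_σ.

Along a path, the nested intervals have a common point x. Conversely, all σ with x ∈ I_σ are comparable, so arbitrarily long ones in T determine a path.

Consider the relation "c > 0, and (a/c, b/c) = I_σ for some σ ∈ T of length t". It is recursively enumerable. By MRDP it has the form ∃w. D(t, a, b, c, w) = 0, with D computable from an index for T. The displayed condition becomes

  ∃x **U**t ∃a, b, c, w. D(t, a, b, c, w) = 0 ∧ a < cx < b.

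This is a mixed sentence with one challenge, so Theorem 1 applies. ∎

***Summary.*** In the mixed dialect, no computable translation into first-order arithmetic is sound and complete. This holds even for one wildcard exhale and one real variable.

## 6 Related Work

***Verifier semantics.*** Our semantics is that of Dardinier et al. [1]. Ling et al. [2] extend its front-end soundness results to non-trivial state encodings. Heule et al. [3] and Boyland et al. [4] use constraints that make read permissions small enough for their later uses. The idea that the angel should choose small amounts is present in their work. Our results concern the cost of doing so exactly.

***Complexity of separation logic.*** Calcagno, Yang and O'Hearn [16] prove PSPACE-completeness of quantifier-free separation logic with the magic wand. There, both players choose between discrete alternatives. In our programs the angel has no such alternatives, since a smaller amount is always at least as good.

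***Exotic quantifiers.*** Over the reals, **U**t is Bürgisser and Cucker's quantifier H ("for all sufficiently small ε") with ε = 1/t [8]. They eliminate a leading H in the Boolean setting, and §4.3 uses their method. Schaefer and Štefankovič [7] remove exotic quantifiers from nearly all the concrete problems of [8].

Our proofs show that a fixed number of H quantifiers *between existential blocks* stays within ∃ℝ, while an unbounded number is PSPACE-hard. We have not found either statement in the literature.

Lemma 5 has two antecedents. Koiran [17] eliminates a generic quantifier using several test points and transcendence degree. Dolich [18] and Peterzil and Pillay [19] show that suitably consistent closed bounded definable sets contain points of the base model. Our proof is direct and gives the count r + 1 that the size bound needs.

***Interactive proofs and recursion theory.*** The protocols in §5.1 are due to Lund et al., Shamir and Shen [5, 11]. Packing a block of bits into one variable follows Williams [20]. Baartse and Meer [21] study randomized interactive proofs over the reals. Our contribution is that wildcard exhales supply the challenges.

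The induction in Theorem 9 is a form of the Kreisel–Shoenfield–Wang theorem on the quantifier "there are infinitely many" (see [15]). The coding of trees by intervals in Theorem 11 is standard.

## 7 Conclusion

A wildcard exhale appears to leave the angel nothing to decide. Together with the bound of one on permissions, it acts as a quantifier. Over the reals, a fixed number of these quantifiers can be compiled into a polynomial-size quantifier-free VC, while an unbounded number can run the proof of IP = PSPACE. Over the integers, each one adds two levels of the arithmetical hierarchy.

One entry of our classification is not tight. We do not know whether validity in the real dialect with unboundedly many wildcard exhales is in PSPACE.
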